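\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Candidate Monotone Lotteries over STV Outcomes,\\ with Extensions to Budgets and Matroids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider committee elections with strict and complete rankings under the Hare quota. Phragm\'en's fractional rule is known to be candidate monotone, to satisfy proportionality for solid coalitions (PSC) ex ante, and to be a lottery over PSC committees. We prove that it is a lottery over outcomes of the Single Transferable Vote, if eliminations and surplus transfers may be chosen freely. Hence the ex-post guarantee can be raised to robust PSC, which also protects coalitions that are not solid. The lottery uses no more committees than there are candidates and is computable in polynomial time. The result extends to participatory budgeting, with the ex-post guarantee and the budget holding up to one project. We also extend monotonicity, ex-ante PSC and ex-post PSC to all matroid constraints.
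\end{abstract}

\section{Monotonicity beyond Solid Coalitions}

The Single Transferable Vote (STV) is the best-known proportional method for ranked ballots. Its usual justification is \emph{proportionality for solid coalitions (PSC)} \citep{Dummett}: voters who agree on a set of best candidates obtain their share of the seats from that set. This axiom is fragile, because a voter who places one outsider among these candidates no longer counts towards the coalition. STV guarantees more. If a group makes up $\ell$ quotas and its ballots are disturbed by $d$ outsiders in total, it still obtains $\ell-d$ of its candidates, or all of them. This property was recently isolated as \emph{robust PSC} by \citet{MK} and as \emph{Strong-PSC} by \citet{AGL}. It separates STV from other PSC rules, such as the Expanding Approvals Rule.

On the other hand, STV is not \emph{candidate monotone}: a winner can lose by moving up on a ballot. \citet{Woodall} asked whether the proportionality of STV can be kept without this defect. \citet{Peters} gave an answer for lotteries. His main theorem states that \emph{Phragm\'en's fractional rule (PFR)} is candidate monotone, satisfies an ex-ante form of PSC, and can be written as a lottery over PSC committees. His rounding is built from the solid coalitions of the profile, and it can return committees that violate robust PSC (Example~\ref{ex:gap}). He asked whether his results extend to stronger proportionality axioms.

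\subsubsection*{Our Contribution}
We strengthen this theorem while leaving the selection probabilities unchanged. All results are for strict and complete rankings and the Hare quota $n/k$.

Our main result is that PFR is a lottery over \emph{outcomes of STV}, where a count may choose whom to eliminate and how to transfer a surplus (Theorem~\ref{thm:main}). Thus candidate monotonicity and ex-ante PSC are compatible with every property that all such outcomes share, including robust PSC. With $m$ candidates, the lottery uses at most $m$ committees, and they can be listed with their probabilities in polynomial time. The idea is that, for any linear objective, a count that always eliminates the worst undecided candidate does at least as well as PFR.

We then go beyond committees of a fixed size. For participatory budgeting with arbitrary costs, the theorem holds with the ex-post guarantee and the budget each relaxed by one project (Theorem~\ref{thm:pb}). For an arbitrary matroid constraint, we obtain a candidate monotone lottery over bases that satisfies matroid versions of ex-ante and ex-post PSC (Theorem~\ref{thm:matroid}). This needs a different rounding and covers solid coalitions only. Each of the three theorems contains the theorem of \citet{Peters}.

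Finally, we show that neither the Droop quota nor committee monotonicity can be added (Section~\ref{sec:limits}). We do not settle Woodall's question for deterministic rules.

\subsubsection*{Related Work}
PFR is derived from Phragm\'en's Ordered Rule, whose monotonicity was proved by \citet[Theorem~14.3]{Janson}. It is an eating process in the style of \citet{BM}. Such processes were studied under submodular constraints, for assignment problems, by \citet{FSZ}.

\citet{MK} and \citet{AGL} state their axioms for the Droop quota and show that STV satisfies them. Our Lemma~\ref{lem:stv} is a Hare version of this fact that allows costs. It uses the classical argument of looking at the last eliminated candidate of a coalition \citep[see][]{Tideman}. Another strengthening of PSC is rank-PJR \citep{BP}, but it is incompatible with ex-ante PSC \citep{Peters}. We know of no earlier rule that combines candidate monotonicity, ex-ante PSC and ex-post robust PSC.

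PSC was carried over to participatory budgeting by \citet{AL}. Lotteries that meet a budget up to one project are due to \citet{ALSVW}. Proportionality under general feasibility constraints was studied by \citet{MPS} for approval ballots and by \citet{KPS} for rankings. To turn an optimization procedure into a lottery, we use the duality method of \citet{CV}.

\section{Preliminaries}

\subsubsection*{Notation}
There are a set $N$ of $n$ voters and a set $C$ of $m$ candidates. Voter $i$ has a strict and complete ranking $\succ_i$ of $C$. A \emph{committee} consists of $k$ candidates, where $1\le k<m$. (For $k=m$ there is nothing to choose.) For $x\in\mathbb R^C$ and $S\subseteq C$ we write $x(S)=\sum_{c\in S}x_c$, and $\mathbf 1_S$ is the indicator vector of $S$. A lottery over subsets of $C$ \emph{implements} $p\in[0,1]^C$ if it selects each $c$ with probability $p_c$.

\subsubsection*{Proportionality}
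For nonempty sets $N'\subseteq N$ and $C'\subseteq C$, the set of \emph{outsiders} is
\[
D(N',C')=\{d\in C\setminus C' : d\succ_i c\text{ for some } i\in N' \text{ and } c\in C'\}.
\]
The group $N'$ is a \emph{solid coalition} over $C'$ if this set is empty.

\begin{definition}[Robust PSC, Hare version of \citealp{MK}]
A committee $W$ satisfies \emph{robust PSC} if
\[
|W\cap C'|\ \ge\ \min\bigl(|C'|,\ \ell-|D(N',C')|\bigr)
\]
for all $N'$, $C'$ and integers $\ell\ge1$ with $|N'|\ge \ell n/k$. It satisfies \emph{PSC} if this holds whenever $N'$ is solid over $C'$.
\end{definition}

Strong-PSC \citep{AGL} is the same condition in different notation.

\begin{definition}[Ex-ante PSC, \citealp{Peters}]
A vector $p\in[0,1]^C$ with $p(C)=k$ satisfies \emph{ex-ante PSC} if $p(C')\ge\min(|C'|,\,|N'|k/n)$ whenever $N'$ is solid over $C'$.
\end{definition}

\subsubsection*{Monotonicity}
\begin{definition}[Candidate Monotonicity]
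A rule that returns lotteries is \emph{candidate monotone} if moving a candidate up by one position on one ballot never lowers the probability that this candidate is selected.
\end{definition}

This property depends only on the implemented vector $p$.

\section{Phragm\'en's Fractional Rule with Capacities}

We define PFR once for all three of our settings. A \emph{capacity function} is a monotone submodular function $\rho\colon 2^C\to\mathbb R_{\ge0}$ with $\rho(\emptyset)=0$ and $B:=\rho(C)>0$. We use the following three.
\begin{itemize}
\item \emph{Committees:} $\rho(S)=\min(k,|S|)$, so $B=k$.
\item \emph{Budgets:} $\rho(S)=\min(B,w(S))$, for rational costs $w_c>0$ and a rational budget $0<B<w(C)$.
\item \emph{Matroids:} $\rho$ is the rank function of a matroid of rank $B=k$.
\end{itemize}
For committees and matroids we set $w_c=1$. Committees are a special case of both other settings.

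During the time interval $[0,1]$, every voter eats at speed $B/n$. Let $x^t_c$ be the amount of $c$ eaten by time $t$. A set $S$ is \emph{tight} at time $t$ if $x^t(S)=\rho(S)$, and $F_t$ is the union of all tight sets. At time $t$, each voter eats their favorite candidate outside $F_t$. PFR returns the probabilities
\[
p_c=x^1_c/w_c .
\]

The process maintains $x^t(S)\le\rho(S)$ for all $S$. By submodularity $F_t$ is itself tight, and tight sets stay tight. Hence $F_t$ is an increasing, right-continuous step function with at most $m$ steps. As $x^t(C)=tB$, we have $F_t\ne C$ for $t<1$ and $F_1=C$. For committees and budgets, $F_t$ is simply the set of candidates with $x^t_c=w_c$ when $t<1$. For committees this is therefore the rule of \citet{Peters}, and in that case the next two lemmas are known.

\begin{lemma}\label{lem:mono}
PFR is candidate monotone for every capacity function.
\end{lemma}

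\begin{proof}
Let $x^t,F_t$ describe the original run, and let $y^t,G_t$ describe the run after $c$ has moved up on one ballot. We use two facts.

First, let $e\neq c$ and suppose that $G_s\subseteq F_s$ and $e\notin F_s$ for all $s<t$. Then
\begin{equation}\label{eq:less}
y^t_e\le x^t_e .
\end{equation}
Indeed, a voter who eats $e$ at time $s<t$ in the new run prefers $e$ to all other candidates outside $F_s$. As only $c$ has moved up, the same holds on the original ballot. So this voter also eats $e$ at time $s$ in the original run.

Second, since $G_t$ is tight in the new run, every $F\subseteq C$ satisfies
\begin{equation}\label{eq:sub}
y^t(G_t\setminus F)\ \ge\ \rho(G_t)-\rho(G_t\cap F)\ \ge\ \rho(G_t\cup F)-\rho(F).
\end{equation}

We claim that $G_t\subseteq F_t$ as long as $c\notin G_t$. Otherwise, consider the first time $t$ at which this fails. Then \eqref{eq:less} applies to all $e\in G_t\setminus F_t$, and \eqref{eq:sub} gives
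\[
x^t(G_t\cup F_t)\ \ge\ \rho(F_t)+y^t(G_t\setminus F_t)\ \ge\ \rho(G_t\cup F_t).
\]
So $G_t\cup F_t$ is tight in the original run. This means $G_t\subseteq F_t$, a contradiction.

Now let $t$ be the first time with $c\in F_t\cup G_t$, and let $F=\bigcup_{s<t}F_s$. The set $F$ is tight at time $t$ in the original run and does not contain $c$. By the claim, \eqref{eq:less} holds for all $e\notin F\cup\{c\}$.

\textbf{Case 1: $c\in F_t$.} We have $y^t(C)=x^t(C)$ and $y^t(F)\le\rho(F)=x^t(F)$. Together with \eqref{eq:less}, this yields $y^t_c\ge x^t_c=x^1_c$.

\textbf{Case 2: $c\in G_t$.} By \eqref{eq:sub} and $x^1(F)=\rho(F)$,
\[
y^t(G_t\setminus F)\ \ge\ \rho(G_t\cup F)-\rho(F)\ \ge\ x^1(G_t\setminus F).
\]
Every $e\neq c$ in $G_t\setminus F$ has $y^t_e\le x^t_e\le x^1_e$, so again $y^t_c\ge x^1_c$.

In both cases $y^1_c\ge x^1_c$.
\end{proof}

\begin{lemma}\label{lem:share}
If $N'$ is solid over $C'$, there is a set $F\supseteq C'$ with $x^1(F)=\rho(F)$ such that the voters in $N'$ eat at least $\frac{|N'|}{n}\rho(F)$ from $C'$. For committees and budgets it follows that
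\begin{equation}\label{eq:exante}
\sum_{c\in C'}w_cp_c\ \ge\ \min\bigl(w(C'),\ |N'|B/n\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $t$ be the first time with $C'\subseteq F_t$, and put $F=F_t$. Until time $t$, the group eats only from $C'$, in total $\frac{|N'|}{n}tB$. Moreover $tB=x^t(C)\ge x^t(F)=\rho(F)$. For \eqref{eq:exante}, note that either $\rho(F)=B$, or $\rho(F)=w(F)$ and all of $C'$ is fully eaten.
\end{proof}

\section{A Lottery over STV Outcomes}

We first show that the known implementation of PFR does not give robust PSC.

\begin{example}\label{ex:gap}
Let $k=3$ and take the following six voters.
\[
\begin{array}{ll@{\qquad\qquad}ll}
1:& d\succ a\succ b\succ c\succ e\succ f & 4:& c\succ a\succ b\succ e\succ f\succ d\\
2:& a\succ d\succ b\succ c\succ e\succ f & 5:& e\succ a\succ b\succ c\succ f\succ d\\
3:& b\succ d\succ a\succ c\succ e\succ f & 6:& f\succ a\succ b\succ c\succ e\succ d
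\end{array}
\]
PFR gives every candidate probability $\frac12$. The construction of \citet{Peters} pools voters $1$ and $2$, who are solid over $\{a,d\}$, then voters $4$ and $5$, who are solid over $\{a,b,c,e\}$, and finally voters $3$ and $6$. Dependent rounding then picks one candidate from each of $\{a,d\}$, $\{c,e\}$ and $\{b,f\}$ independently, and returns $\{d,e,f\}$ with probability $\frac18$. However, the first four voters make up two quotas, and their only outsider for $\{a,b,c\}$ is $d$. So robust PSC requires one of $a,b,c$.
\end{example}

\subsubsection*{STV Counts}
We describe STV with costs, so that the proofs cover committees and budgets together.

\begin{definition}[STV Outcome]\label{def:stv}
At the start of a \emph{count}, each voter has $B/n$ units of money and all candidates are \emph{hopeful}. A voter \emph{supports} their favorite hopeful. The \emph{tally} of a hopeful is the unspent money of its supporters. As long as there are hopefuls, one of two steps is taken.
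\begin{itemize}
\item[i.)] If some hopeful $c$ has tally at least $w_c$, one such $c$ is \emph{elected}. Its supporters jointly pay $w_c$, split in any way they can afford.
\item[ii.)] Otherwise, an arbitrary hopeful is \emph{eliminated}.
\end{itemize}
The set of candidates elected in a count is an \emph{STV outcome}.
\end{definition}

Every STV outcome costs at most $B$. For committees it has exactly $k$ members: an elimination occurs only if there are more hopefuls than units of unspent money, so at least $k$ candidates are never eliminated. The usual STV always eliminates a hopeful with the lowest tally. We explain in Section~\ref{sec:limits} why this restriction has to be dropped.

In Example~\ref{ex:gap}, eliminating $d,b,e$ in this order elects $\{a,c,f\}$, and eliminating $a,c,f$ elects $\{b,d,e\}$. A fair coin between these two outcomes implements PFR.

\begin{lemma}\label{lem:stv}
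Let $W\subseteq C$ contain an STV outcome. For every group $N'$ and every $C'\not\subseteq W$ there is a candidate $c\in C'\setminus W$ with
\begin{equation}\label{eq:expost}
w(W\cap C')+w(D(N',C'))+w_c\ >\ |N'|B/n .
\end{equation}
In particular, for committees every STV outcome satisfies robust PSC.
\end{lemma}

\begin{proof}
All candidates in $C'\setminus W$ are eliminated in the count. Let $c$ be the last of them, and consider the moment just before its elimination. So far $c$ has always been hopeful. Hence all the money of a voter in $N'$ has been paid for, or is in the tally of, candidates whom this voter ranks weakly above $c$ and who are not eliminated. These candidates lie in $(W\cap C')\cup D(N',C')\cup\{c\}$. An elected candidate has received exactly its cost. Every hopeful, including $c$, has a tally strictly below its cost. This proves \eqref{eq:expost}.

For committees and $|N'|\ge\ell n/k$, inequality \eqref{eq:expost} gives $|W\cap C'|+|D(N',C')|+1>\ell$, which is robust PSC.
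\end{proof}

\subsubsection*{Rounding by Elimination}
Let $\mathcal W$ be the family consisting of
\begin{itemize}
\item all STV outcomes $W$ with $w(W)+w_e>B$ for some $e\notin W$, and
\item all sets $W\cup\{e\}$, where $W$ is an STV outcome, $e\notin W$, and $w(W)<B<w(W)+w_e$.
\end{itemize}
For committees the second type does not occur, and $\mathcal W$ is the family of all STV outcomes. The next lemma is the central step.

\begin{lemma}\label{lem:oracle}
Let $p$ be the output of PFR for committees or budgets. Given $u\in\mathbb Q^C$, one can find in polynomial time a set $W\in\mathcal W$ with $u(W)\le\sum_{c\in C}u_cp_c$.
\end{lemma}

\begin{proof}
We construct a count. Call a moment of the count a \emph{pause} if every hopeful has a tally below its cost. At a pause, let $Z$ be the set of candidates that are not eliminated, and define
\[
z_c=\begin{cases} w_c&\text{if $c$ is elected},\\ \text{the tally of $c$}&\text{if $c$ is hopeful},\\ 0&\text{if $c$ is eliminated},\end{cases}
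\qquad\qquad
\Phi(z)=\sum_{c\in C}\frac{u_c}{w_c}\,z_c .
\]

We begin by copying PFR. Elect the candidates with $x^1_c=w_c$ in the order in which they were fully eaten, and let each voter pay the amount that they ate. These steps are valid. A voter starts to eat $c$ only after all candidates they prefer are fully eaten, so the voter supports $c$ when $c$ is elected. Each voter has eaten from at most one of the remaining candidates, namely from their favorite hopeful, and the amount eaten equals their unspent money. We have therefore reached a pause with $z=x^1$ and $Z=C$. At this pause
\begin{equation}\label{eq:inv}
w(Z)>B\qquad\text{and}\qquad \Phi(z)\le\sum_{c\in C}u_cp_c .
\end{equation}

Consider any pause satisfying \eqref{eq:inv}. The elected candidates cost at most $B$, so the set $H$ of hopefuls is nonempty. All money is thus either paid or in a tally, and $z(C)=B$. Choose $e\in H$ that maximizes $u_e/w_e$. Call a vector $z'$ a \emph{shift} if $z'(C)=B$, if $z'_c=z_c$ for $c\notin H$, and if $z'_c\ge z_c$ for $c\in H\setminus\{e\}$. Every shift satisfies
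\begin{equation}\label{eq:shift}
\Phi(z')-\Phi(z)=\sum_{c\in H\setminus\{e\}}\Bigl(\frac{u_c}{w_c}-\frac{u_e}{w_e}\Bigr)(z'_c-z_c)\ \le\ 0 .
\end{equation}
We eliminate $e$ and distinguish two cases.

\textbf{Case 1: $w(Z\setminus\{e\})>B$.} Elect candidates until the next pause, and let $z'$ be the vector at that pause. Some hopeful remains, so $z'(C)=B$. The tally of a candidate never decreases while it is hopeful, since its supporters stay with it and pay for nobody else. A candidate $c$ that was elected in the meantime has $z'_c=w_c>z_c$. Hence $z'$ is a shift, and by \eqref{eq:shift} the new pause satisfies \eqref{eq:inv}. We repeat the argument there.

\textbf{Case 2: $w(Z\setminus\{e\})\le B$.} Now the unspent money is at least the total cost of the remaining hopefuls. If any remain, one of them can therefore be elected, and electing it preserves this inequality. So the count ends with the outcome $W=Z\setminus\{e\}$. Put
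\[
\theta=\frac{B-w(W)}{w_e}\in[0,1).
\]
Let $z'_c=w_c$ for $c\in W$, let $z'_e=\theta w_e$, and let $z'_c=0$ otherwise. This vector is a shift, so
\[
(1-\theta)\,u(W)+\theta\,u(W\cup\{e\})=\Phi(z')\le\sum_{c\in C}u_cp_c .
\]
We have $W\in\mathcal W$, and also $W\cup\{e\}\in\mathcal W$ if $\theta>0$. If $\theta=0$ we return $W$. Otherwise we return whichever of the two sets has the smaller value of $u$.

Case 2 is reached after at most $m$ eliminations. It remains to bound the size of the numbers. The times at which candidates become fully eaten in PFR solve a nonsingular triangular system of at most $m$ linear equations, whose coefficients have polynomial size. So all eaten amounts have polynomial size. In later elections we charge the supporters one after another, each as much as possible, until the cost is covered. This uses only additions, subtractions and comparisons, and creates no new denominators.
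\end{proof}

\begin{lemma}\label{lem:decomp}
For committees and budgets, one can compute in polynomial time a lottery over at most $m+1$ sets from $\mathcal W$ that implements the output $p$ of PFR. For committees, $m$ sets suffice.
\end{lemma}

\begin{proof}
Consider the following system in the variables $u\in\mathbb R^C$:
\begin{equation}\label{eq:dual}
\langle u,\ \mathbf 1_W-p\rangle\ \ge\ 1\qquad\text{for all }W\in\mathcal W .
\end{equation}
For every rational $u$, Lemma~\ref{lem:oracle} finds a violated inequality. The ellipsoid method decides in polynomial time whether a polyhedron is empty, given a polynomial-time separation oracle and a polynomial bound on the size of each inequality \citep[Chapter~6]{GLS}. With our oracle it reports that \eqref{eq:dual} is infeasible. Let $\mathcal W_0$ be the polynomially many sets returned by the oracle. The same run is valid for the subsystem indexed by $\mathcal W_0$, so this subsystem is infeasible as well. By Farkas' lemma, the system
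\[
\sum_{W\in\mathcal W_0}\lambda_W\mathbf 1_W=p,\qquad \sum_{W\in\mathcal W_0}\lambda_W=1,\qquad \lambda\ge0
\]
has a solution. It has polynomial size, so a basic solution can be found in polynomial time. Such a solution has at most $m+1$ nonzero entries. For committees, the equation $\sum_W\lambda_W=1$ follows by summing the other $m$ equations, so there are at most $m$.
\end{proof}

Our main result now follows.

\begin{theorem}\label{thm:main}
For committee elections with strict and complete rankings, PFR is implemented by a lottery over at most $m$ STV outcomes in the sense of Definition~\ref{def:stv}, and this lottery can be computed in polynomial time. The resulting rule is candidate monotone, satisfies ex-ante PSC, and selects only committees that satisfy robust PSC for the Hare quota.
\end{theorem}

\begin{proof}
The lottery is given by Lemma~\ref{lem:decomp}. Candidate monotonicity is Lemma~\ref{lem:mono}, ex-ante PSC is \eqref{eq:exante}, and robust PSC is Lemma~\ref{lem:stv}.
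\end{proof}

\subsection{Consequences for Participatory Budgeting}

With unequal costs, it may happen that no set of projects costs exactly $B$. A lottery with expected cost $B$ must then sometimes exceed the budget. Following \citet{ALSVW}, we call $W$ \emph{budget balanced up to one project} if $w(W)\le B\le w(W)+w_c$ for some $c\notin W$, or $w(W)-w_c\le B\le w(W)$ for some $c\in W$.

\begin{theorem}\label{thm:pb}
For strict and complete rankings, positive rational costs and a rational budget $0<B<w(C)$, there is a candidate monotone rule that computes in polynomial time a lottery over at most $m+1$ sets with the following properties.
\begin{itemize}
\item[i.)] The expected cost is $B$, and every solid coalition obtains the ex-ante guarantee \eqref{eq:exante}.
\item[ii.)] Every set $W$ in the support is budget balanced up to one project.
\item[iii.)] For every such $W$, every group $N'$ and every $C'\not\subseteq W$, some $c\in C'\setminus W$ satisfies \eqref{eq:expost}.
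\end{itemize}
\end{theorem}

\begin{proof}
Take the lottery of Lemma~\ref{lem:decomp}, which is candidate monotone by Lemma~\ref{lem:mono}. Part i.) follows from $x^1(C)=B$ and Lemma~\ref{lem:share}. Part ii.) holds by the definition of $\mathcal W$, and part iii.) is Lemma~\ref{lem:stv}.
\end{proof}

For solid coalitions, replacing ``some $c$'' by ``every $c$'' in part iii.) gives the inclusion PSC of \citet{AL}. This is incompatible with part i.). Let $B=2$, $w_a=w_{a'}=2$ and $w_b=1$, and take two voters with rankings $a\succ b\succ a'$ and $a'\succ b\succ a$. Part i.) forces $p_a=p_{a'}=\frac12$ and $p_b=0$. So with probability $\frac12$ the first voter obtains nothing from $\{a,b\}$, although they could afford $b$.

\section{Lotteries under Matroid Constraints}

Now let the feasible committees be the bases of a matroid with rank function $\rho$ and rank $k\ge1$. This covers, for instance, upper bounds on the number of members from each region, and the choice of one alternative for each of $k$ issues.

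A coalition can no longer claim its share of all $k$ seats, because its candidates may all compete for a few of them. We ask that it obtains its share of some exhausted capacity to which its candidates belong.

\begin{definition}[Matroid PSC]
A base $W$ satisfies \emph{matroid PSC} if, whenever $N'$ is solid over $C'$, there is a set $F\supseteq C'$ with
\[
|W\cap F|=\rho(F)\qquad\text{and}\qquad |W\cap C'|\ge\Bigl\lfloor\frac{|N'|}{n}\rho(F)\Bigr\rfloor .
\]
A lottery over bases that implements $p$ satisfies \emph{ex-ante matroid PSC} if, whenever $N'$ is solid over $C'$, there is a set $F\supseteq C'$ with $p(F)=\rho(F)$ and $p(C')\ge\frac{|N'|}{n}\rho(F)$.
\end{definition}

For $\rho(S)=\min(k,|S|)$, an exhausted set $F$ is either selected entirely or has $\rho(F)=k$. Hence the two conditions are then exactly PSC and ex-ante PSC.

The axioms of \citet{MPS} and \citet{KPS} let a group claim $\ell$ seats if every set $T$ that blocks this claim satisfies $|N'|/n>\ell/(|T|+\ell)$. For committees this gives the Droop quota. Matroid PSC implies the corresponding guarantee for the Hare quota.

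\begin{observation}
Let $W$ satisfy matroid PSC, let $N'$ be solid over $C'$, and let $\ell\ge1$ be an integer. Suppose that for every $T\subseteq W$, either $T\cup X$ is independent for some $X\subseteq C'$ of size $\ell$, or $|N'|\,(|T|+\ell-1)\ge\ell n$. Then $|W\cap C'|\ge\ell$.
\end{observation}

\begin{proof}
Let $F$ be as in the definition. The choice $T=\emptyset$ shows that $\rho(F)\ge\rho(C')\ge\ell$. If $|W\cap C'|<\ell$, there is a set $T\subseteq(W\cap F)\setminus C'$ of size $\rho(F)-\ell+1$. For every $X\subseteq C'$ of size $\ell$, the set $T\cup X\subseteq F$ has $\rho(F)+1$ elements and is dependent. So $|N'|\rho(F)\ge\ell n$, and matroid PSC gives $|W\cap C'|\ge\ell$, a contradiction.
\end{proof}

Our rounding uses the polymatroid intersection theorem.

\begin{theorem}[\citealp{Edmonds}]\label{thm:edmonds}
Let $f$ and $\rho$ be integer-valued monotone submodular functions on $2^C$ that vanish on $\emptyset$. Then all vertices of the polytope
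\[
\{z\in\mathbb R^C_{\ge0}: z(U)\le f(U)\text{ and }z(U)\le\rho(U)\text{ for all }U\subseteq C\}
\]
are integral.
\end{theorem}

To apply it, we collect the claims of all solid coalitions in one submodular function. The exchange of antichains used for this goes back to \citet{Dilworth}.

\begin{theorem}\label{thm:matroid}
For strict and complete rankings and every matroid of positive rank, PFR is implemented by a lottery over at most $m$ bases, each satisfying matroid PSC. The resulting rule is candidate monotone and satisfies ex-ante matroid PSC.
\end{theorem}

\begin{proof}
Monotonicity and the ex-ante guarantee are Lemmas~\ref{lem:mono} and~\ref{lem:share}. It remains to construct the lottery.

For nonempty $S\subseteq C$, let $N_S$ be the set of voters who rank all of $S$ above all of $C\setminus S$. Let $\mu(S)$ be the total amount that these voters eat from $S$. For $U\subseteq C$ define
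\[
g(U)=\max\Bigl\{\sum_{S\in\mathcal A}\lfloor\mu(S)\rfloor \ :\ \mathcal A\text{ is an antichain of nonempty subsets of }U\Bigr\},
\]
where antichains are taken with respect to inclusion and may be empty. If neither of $S,S'$ contains the other, then $N_S$ and $N_{S'}$ are disjoint. So no eaten amount is counted twice, and $g(U)\le p(U)$. Also, $g$ is integer-valued and monotone, with $g(\emptyset)=0$.

We show that $g$ is supermodular. Let $\mathcal A$ and $\mathcal B$ attain $g(U)$ and $g(V)$. Let $\mathcal H$ consist of the maximal members of $\mathcal A\cup\mathcal B$. Let $\mathcal L$ consist of the members of $\mathcal A$ that are contained in a member of $\mathcal B$, together with the members of $\mathcal B$ that are contained in a member of $\mathcal A$. A set in $\mathcal A\cap\mathcal B$ lies in both $\mathcal H$ and $\mathcal L$. Every other set in $\mathcal A\cup\mathcal B$ lies in exactly one of them.

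Clearly $\mathcal H$ is an antichain of subsets of $U\cup V$, and all members of $\mathcal L$ are subsets of $U\cap V$. Suppose that $S\subsetneq S'$ both lie in $\mathcal L$, and by symmetry let $S\in\mathcal A$. Then $S'\in\mathcal B\setminus\mathcal A$, so $S'\subseteq S''$ for some $S''\in\mathcal A$. This gives $S\subsetneq S''$ within $\mathcal A$, which is impossible. Thus $\mathcal L$ is an antichain too, and
\[
g(U)+g(V)\le g(U\cup V)+g(U\cap V).
\]

Let $\bar g$ agree with $g$, except that $\bar g(C)=k\ge g(C)$. Raising the value at $C$ preserves monotonicity and supermodularity, and $\bar g(U)\le p(U)$ still holds. Therefore $f(U)=k-\bar g(C\setminus U)$ is integer-valued, monotone and submodular, with $f(\emptyset)=0$. Moreover $p(U)=k-p(C\setminus U)\le f(U)$ for all $U$.

So $p$ lies in the polytope of Theorem~\ref{thm:edmonds}, on its face $z(C)=k$. The vertices of this face are indicator vectors of bases. The face has dimension at most $m-1$, so by Carath\'eodory's theorem $p$ is a convex combination of at most $m$ of them.

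Let $W$ be a base with positive weight in this combination. Let $N'$ be solid over $C'$, and take $F$ from Lemma~\ref{lem:share}. No base has more than $\rho(F)$ members in $F$, while $p(F)=\rho(F)$. Hence $|W\cap F|=\rho(F)$. Finally,
\[
|W\cap C'|\ \ge\ k-f(C\setminus C')\ =\ \bar g(C')\ \ge\ \lfloor\mu(C')\rfloor\ \ge\ \Bigl\lfloor\frac{|N'|}{n}\rho(F)\Bigr\rfloor . \qedhere
\]
\end{proof}

\section{Limits of Ex-Ante Proportional Lotteries}\label{sec:limits}

We return to committees and consider three ways in which one might try to strengthen Theorem~\ref{thm:main}.

The first two fail already for $k=1$. Let two voters rank $a\succ b$ and one voter rank $b\succ a$. Ex-ante PSC requires $b$ to win with probability $\frac13$. But $\{b\}$ violates PSC for the Droop quota, and it is not the outcome of a count that eliminates the lowest tally. So we can neither switch to the Droop quota nor impose the usual elimination order.

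The third is committee monotonicity. For a lottery, this means drawing nested committees of different sizes. Committee monotonicity is compatible with PSC \citep{ALPPR} and even with robust PSC \citep{MK}. For party lists it is compatible with exact proportionality ex ante together with quota ex post \citep{GPP}. For rankings, the analogous combination is impossible.

\begin{theorem}
There is a profile with $30$ voters and $16$ candidates for which there are no random committees $W_{10}\subseteq W_{12}\subseteq W_{15}$, of sizes $10$, $12$ and $15$, that each satisfy ex-ante PSC and, with probability one, PSC.
\end{theorem}

\begin{proof}
The candidates are $a,a',b,c$ and a block $R$ of twelve further candidates. The ballots are
\[
\begin{array}{rl@{\qquad\qquad}rl}
3\times & a\succ a'\succ b\succ c\succ R & 1\times & c\succ a\succ a'\succ b\succ R\\
2\times & b\succ a\succ a'\succ c\succ R & 24\times & R\succ a\succ a'\succ b\succ c.
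\end{array}
\]
For each $k\in\{10,12,15\}$, ex-ante PSC gives
\[
p_a+p_{a'}\ge \tfrac{k}{10},\qquad p_b\ge\tfrac{k}{15},\qquad p_c\ge\tfrac{k}{30},\qquad p(R)\ge\tfrac{4k}{5}.
\]
These bounds sum to $k$, so they hold with equality. Ex-ante PSC also gives $p_a=1$. Hence $a'$ is almost surely not in $W_{10}$, and it is in $W_{12}$ with probability $\frac15$.

Five voters are solid over $\{a,a',b\}$, so $W_{12}$ contains at least two of these candidates. The expected number is $\frac{12}{10}+\frac{12}{15}=2$. Thus it almost surely contains exactly two.

Consider the event $a'\in W_{12}$, ignoring null sets. Since $a\in W_{12}$, we have $b\notin W_{12}$, and so $b\notin W_{10}$. Six voters are solid over $\{a,a',b,c\}$ and claim two seats in $W_{10}$, which forces $c\in W_{10}$. Therefore $W_{15}$ contains $a$, $a'$ and $c$. By PSC it also contains $b$ and all of $R$. These are $16$ candidates, a contradiction.
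\end{proof}

\section{Conclusion}
We showed that the probabilities of PFR arise from running STV with the Hare quota and suitably randomized eliminations. This gives a candidate monotone rule that satisfies PSC ex ante and robust PSC ex post. The same argument handles costs up to one project, and a second rounding gives ex-ante and ex-post PSC under matroid constraints.

Several questions remain. The main one is still whether a deterministic rule can be candidate monotone and satisfy PSC. We also do not know whether the guarantee for coalitions with outsiders can be kept under matroid constraints. Finally, our rounding relies on strict rankings. With ties, electing one candidate can lower the tally of another, so the proof of Lemma~\ref{lem:oracle} no longer applies.

\begin{thebibliography}{99}

\bibitem[Aziz and Lee(2021)]{AL}
H.~Aziz and B.~E. Lee.
Proportionally representative participatory budgeting with ordinal preferences.
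In \emph{Proceedings of AAAI}, 2021. arXiv:1911.00864.

\bibitem[Aziz et~al.(2024)]{ALSVW}
H.~Aziz, X.~Lu, M.~Suzuki, J.~Vollen, and T.~Walsh.
Fair lotteries for participatory budgeting.
In \emph{Proceedings of AAAI}, 2024. arXiv:2404.05198.

\bibitem[Aziz et~al.(2025)]{ALPPR}
H.~Aziz, P.~Lederer, D.~Peters, J.~Peters, and A.~Ritossa.
Committee monotonicity and proportional representation for ranked preferences.
arXiv:2406.19689, 2025.

\bibitem[Aziz et~al.(2026)]{AGL}
H.~Aziz, Y.~Guo, and P.~Lederer.
Veto proportionality in multiwinner voting with ranked preferences.
arXiv:2611.19353, 2026.

\bibitem[Bogomolnaia and Moulin(2001)]{BM}
A.~Bogomolnaia and H.~Moulin.
A new solution to the random assignment problem.
\emph{Journal of Economic Theory}, 100(2):295--328, 2001.

\bibitem[Brill and Peters(2023)]{BP}
M.~Brill and J.~Peters.
Robust and verifiable proportionality axioms for multiwinner voting.
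In \emph{Proceedings of ACM EC}, 2023.

\bibitem[Carr and Vempala(2002)]{CV}
R.~Carr and S.~Vempala.
Randomized metarounding.
\emph{Random Structures \& Algorithms}, 20(3):343--352, 2002.

\bibitem[Dilworth(1960)]{Dilworth}
R.~P. Dilworth.
Some combinatorial problems on partially ordered sets.
In \emph{Proceedings of Symposia in Applied Mathematics}, volume~10, 1960.

\bibitem[Dummett(1984)]{Dummett}
M.~Dummett.
\emph{Voting Procedures}. Oxford University Press, 1984.

\bibitem[Edmonds(1970)]{Edmonds}
J.~Edmonds.
Submodular functions, matroids, and certain polyhedra.
In \emph{Combinatorial Structures and Their Applications}, pages 69--87. Gordon and Breach, 1970.

\bibitem[Fujishige et~al.(2018)]{FSZ}
S.~Fujishige, Y.~Sano, and P.~Zhan.
The random assignment problem with submodular constraints on goods.
\emph{ACM Transactions on Economics and Computation}, 6(1), 2018.

\bibitem[G\"olz et~al.(2022)]{GPP}
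P.~G\"olz, D.~Peters, and A.~D. Procaccia.
In this apportionment lottery, the house always wins.
arXiv:2202.11061, 2022.

\bibitem[Gr\"otschel et~al.(1988)]{GLS}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[Janson(2016)]{Janson}
S.~Janson.
Phragm\'en's and Thiele's election methods.
arXiv:1611.08826, 2016.

\bibitem[Kwacz et~al.(2026)]{KPS}
G.~Kwacz, G.~Papasotiropoulos, and P.~Skowron.
Proportionality in elections under feasibility constraints and ranked ballots: The Solid Coalition Refinement rule.
arXiv:2611.10229, 2026.

\bibitem[Masa\v{r}\'ik et~al.(2024)]{MPS}
T.~Masa\v{r}\'ik, G.~Pierczy\'nski, and P.~Skowron.
A generalised theory of proportionality in collective decision making.
In \emph{Proceedings of ACM EC}, 2024.

\bibitem[Micha and Kizilkaya(2026)]{MK}
E.~Micha and F.~E. Kizilkaya.
Proportional representation for almost-solid coalitions and the proportional veto core for rankings.
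arXiv:2611.25677, 2026.

\bibitem[Peters(2024)]{Peters}
J.~Peters.
Candidate monotonicity and proportionality for lotteries and non-resolute rules.
arXiv:2410.10095, 2024.

\bibitem[Tideman(1995)]{Tideman}
N.~Tideman.
The single transferable vote.
\emph{Journal of Economic Perspectives}, 9(1):27--38, 1995.

\bibitem[Woodall(1997)]{Woodall}
D.~R. Woodall.
Monotonicity of single-seat preferential election rules.
\emph{Discrete Applied Mathematics}, 77(1):81--98, 1997.

\end{thebibliography}
\end{document}
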